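# Undecidability and Exponential Complexity of Distributionally Robust Safety Control for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of maximizing the finite-horizon safe probability of a linear system with exact convex polytopic constraints, when the disturbance distribution lies in a Wasserstein ball around a finitely supported nominal distribution. First, if the distribution is unknown but time-invariant, then the optimal probability over deterministic policies cannot be approximated within a certain absolute constant by any algorithm. This holds for one fixed system, one fixed horizon and every positive rational radius. For randomized policies, the threshold problem remains undecidable. Second, if the radius is zero, then the threshold problem is NEXP-complete. Even separating probability at least $1-\varepsilon$ from probability at most $\varepsilon$ is NEXP-hard, for a fixed system of dimension polynomial in $1/\varepsilon$. As a consequence, efficiently checkable safety certificates must have exponential length in the worst case. Third, if an adversary may change the distribution at each step, then approximating the optimal probability is complete for alternating exponential time with polynomially many alternations, for a fixed system and any sufficiently small positive radius. The horizon is written in unary throughout, and all lower bounds also hold for reach-avoid specifications.

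## 1 Introduction

### 1.1 Motivations and Backgrounds

A basic task in formal control synthesis is to keep a disturbed system inside a safe region with a prescribed probability. The answer depends on what is known about the disturbance. Robust control uses only its support, while stochastic control uses its exact distribution. Distributionally robust control assumes that the distribution lies in an ambiguity set, typically a Wasserstein ball around empirical data.

Chen, Li, Li and Yin [1] developed this last framework for safety and reach-avoid specifications. They distinguish two readings of the ambiguity set.

- *Time-varying distribution:* an adversary selects a distribution at each step. For this dynamic game, [1] gives a dynamic program and a class of barrier certificates.
- *Time-invariant distribution:* the disturbances are independent samples from one unknown distribution. This is the natural model when the ambiguity comes from limited data. In [1] it is handled conservatively through the dynamic game, and a direct treatment is left open.

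This raises three questions. Can the time-invariant problem be solved at all? Is the cost of the dynamic game only a curse of dimensionality, which better certificates could avoid? Does distributional robustness add any difficulty to the two classical frameworks? We answer these questions for linear dynamics with convex polytopic constraints and full state feedback.

### 1.2 Our Results and Contributions

The following table summarizes the picture. The radius of the ball is $\theta$, the nominal distribution has finite support, and the horizon is written in unary.

| Disturbance model | Optimal safe probability |
|---|---|
| Robust | in EXP (classical, Remark 2) |
| Stochastic, $\theta=0$ | NEXP-complete, even to approximate |
| Wasserstein, time-varying, $0<\theta\le 1/16$ | AEXP(poly)-complete to approximate |
| Wasserstein, time-invariant, $\theta>0$ | not approximable by any algorithm (deterministic policies) |

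Each lower bound uses a fixed system and a nominal distribution with two equally likely values.

- First, we settle the time-invariant problem of [1] in the negative (Theorem 1). The horizon is a constant, and the only input is the safe polytope. With randomized policies, the threshold problem remains undecidable.
- Second, we show that separating safe probability at least $1-\varepsilon$ from at most $\varepsilon$ is NEXP-hard, in a dimension that depends only on $\varepsilon$ (Theorem 2). This holds for all $0\le\theta\le1/16$ under both readings. It gives exponential lower bounds on running time and certificate length without any complexity assumption (Corollary 1).
- Finally, we determine the complexity of approximating the dynamic game (Theorem 3). Unless $\mathrm{NEXP}=\mathrm{coNEXP}$, the game has no polynomial-time many-one reduction to either classical problem.

These are worst-case results about exact constraints, as in the formulation of [1]. The hard instances have no safety margin, and their fixed dimensions are very large. We make no claim about versions in which constraints may be violated by a tolerance.

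### 1.3 Related Works

*Safety synthesis and certificates:* Dynamic programming for probabilistic safety is developed in [2], and for ambiguous distributions in [1, 3]. Recent work gives practical methods for linear systems [5] and converse theorems for barrier certificates [6]. Our results limit the size and cost of such methods in the worst case.

*Complexity of stochastic control:* Classical results are surveyed in [7]. Chance-constrained linear programming is NP-hard [8]. Games against nature, and multistage programs with decision-dependent probabilities, are PSPACE-hard [9, 10]. Verifying control invariance of a polytope is coNP-complete [11]. NEXP-completeness is known for decentralized control, where it comes from the agents' different information [12]. We are not aware of an earlier NEXP lower bound for a single fully informed controller with convex constraints and a unary horizon.

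*Time-invariant uncertainty:* For finite Markov decision processes, non-rectangular uncertainty is NP-hard [13]. The closest result to Theorem 1 is due to Suilen and Pérez [14]. They prove that the infinite-horizon discounted threshold problem is undecidable, while the value over randomized policies can still be approximated. Theorem 1 concerns continuous disturbances and needs only a constant horizon.

*Proof techniques:* Undecidability with open transition relations goes back to [15]. Recursive halving of very long numbers is due to Fischer and Rabin [16] and underlies Berman's classification of real addition [17]. Ivanov and de Rougemont [18] showed that real messages strengthen interactive proofs. Our Lemma 4 is a linear version of Pietrzak's halving protocol [19], and encoding a long object in one number that is then folded at random appears in [20]. A $1-\varepsilon$ versus $\varepsilon$ gap at the level of NP is known for linear equations [21]. We also use moment liftings [22] and McCormick inequalities [23]. The main new ingredients are the symmetric scoring argument in Theorem 1 and the convex sparsity test in Proposition 1.

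### 1.4 Organizations

Sections 2 and 3 give the preliminaries and the problem formulation. Section 4 treats time-invariant distributions, Section 5 treats stochastic control and certificates, and Section 6 treats the dynamic game. Section 7 concludes. Three proofs are placed in the Appendix.

## 2 Preliminary

**Notations:** We write $w(i)$ for the $i$-th coordinate of $w$ and $e_i$ for the $i$-th unit vector. The symbol $\delta_z$ denotes both the Dirac measure at $z$ and evaluation at $z$. For an integer $N\ge0$, let
$$\mathbb G_N=\{j2^{-N}: j\in\mathbb Z,\ 0\le j<2^N\}.$$

### 2.1 Linear Systems and Wasserstein Ambiguity Sets

We consider systems
$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad u_t\in U,\quad w_t\in W,$$
with initial state $x_0$, safe set $S$ and horizon $T$. The sets $U,W,S$ are nonempty convex polytopes given by inequalities. The nominal distribution $\nu=\sum_i\nu_i\delta_{\hat w_i}$ has finite support in $W$. We fix an integer $p\ge1$ and put
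$$\mathbb D=\{\mu\in\mathcal P(W):\mathcal W_p(\mu,\nu)\le\theta\},$$
where $\mathcal W_p$ is the Wasserstein distance of order $p$ for the norm $\|\cdot\|_p$.

### 2.2 Safe Probabilities

A *policy* $\pi$ selects $u_t$ as a Borel function of the history. An *adversary* $\gamma$ selects the distribution of $w_t$ from $\mathbb D$ as a Borel function of the history and $u_t$. Let $\mathrm{Safe}$ be the event that $x_t\in S$ for all $0\le t\le T$. Define
$$\mathsf{SA}^{\rm dyn}=\sup_\pi\inf_\gamma\Pr{}^{\pi,\gamma}(\mathrm{Safe}),\qquad
\mathsf{SA}^{\rm fix}=\sup_\pi\inf_{\mu\in\mathbb D}\Pr{}^{\pi,\mu}(\mathrm{Safe}),$$
where in the second expression the $w_t$ are i.i.d. with distribution $\mu$. Both reduce to the stochastic value $\mathsf{SA}^\nu$ when $\theta=0$. In general,
$$\mathsf{SA}^{\rm dyn}\le\mathsf{SA}^{\rm fix}\le\mathsf{SA}^{\nu}.$$
Reach-avoid probabilities are defined in the same way from the event of reaching a target $G\subseteq S$ by time $T$ without leaving $S$.

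By [1, Corollaries 1 and 2], which use the duality of [4], we have $\mathsf{SA}^{\rm dyn}=v_0(x_0)$, where $v_T=\mathbf 1_S$ and, for $\theta>0$,
$$v_t(x)=\mathbf 1_S(x)\sup_{u\in U,\,\lambda\ge0}\Big\{-\lambda\theta^p+\sum_i\nu_i\inf_{w\in W}\big[v_{t+1}(Ax+Bu+Cw)+\lambda\|w-\hat w_i\|_p^p\big]\Big\}.\tag{1}$$
The result is stated there for Markov strategies. The same backward induction shows that the optimal Markov policy and the nearly optimal Markov adversaries keep their guarantees against history-dependent opponents.

### 2.3 Results from Complexity Theory and Number Theory

EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$. AEXP(poly) denotes alternating time $2^{\mathrm{poly}}$ with polynomially many alternations. It contains NEXP and coNEXP. We use the following facts.

**(F1)** There is a deterministic two-counter machine for which halting from the initial counters $(a,0)$ is undecidable, given $a$ [24].

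**(F2)** Every language in NEXP has a polynomial-time randomized verifier that reads $O(1)$ nonadaptively chosen bits of an exponentially long proof. Members have a proof that is always accepted. For nonmembers, every proof is accepted with probability at most $1/2$. This is the scaled-up PCP theorem [25, Chapter 11].

**(F3)** Let $\mathcal L\in\mathrm{AEXP(poly)}$. From an input and a unary integer $c$, one can compute in polynomial time an odd $J$ and an integer $b$, both in unary, and a circuit listing the $2^b$ clauses of a 3-CNF formula $\Phi$. The input belongs to $\mathcal L$ if and only if
$$\exists Y_1\,\forall Y_2\cdots\exists Y_J\ \Phi(Y_1,\dots,Y_J),\qquad Y_i\in\{0,1\}^{2^b},$$
and the first $c$ variables of each block do not occur in $\Phi$. This is the Cook–Levin construction: the blocks hold the choices of the alternating machine, and the last block also holds its computation table.

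**(F4)** The first-order theory of $(\mathbb R,+,<,0,1)$ belongs to AEXP(poly) [17].

**(F5)** The number of primes in $(i^3,i^3+i^2]$ is asymptotic to $i^2/(3\ln i)$ [26]. The product of the primes up to $X$ is less than $4^X$. Primality is decidable in polynomial time [27].

## 3 Problem Formulation

An *instance* consists of the data of Section 2.1. All numbers are rational and written in binary, except for $T$, which is written in unary.

**Problem 1.** Given an instance and a rational $\alpha$, decide whether the optimal safe probability is at least $\alpha$.

**Problem 2.** Given an instance and rationals $\alpha'<\alpha$, distinguish the case where the optimal safe probability is at least $\alpha$ from the case where it is at most $\alpha'$.

Problem 2 is the decision version of additive approximation. It belongs to a class if some language in that class separates the two cases. Hardness refers to polynomial-time many-one reductions.

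All lower bounds use the following system $\Sigma_r$, for a constant $r$. Let
$$U=[-1,1]^r,\qquad W=[0,1]^5,\qquad \nu=\tfrac12\delta_0+\tfrac12\delta_{e_1},$$
and let the state be
$$x_t=(u_{t-1},u_{t-2},w_{t-1},w_{t-2},1,t,t^2)\in\mathbb R^{2r+13},$$
where terms with negative index are zero. This is a linear time-invariant system with a fixed initial state. It consists of a delay line and a clock, and a reduction chooses only $S$ and $T$.

## 4 Undecidability under Time-Invariant Distributions

### 4.1 Encoding Programs by Safe Sets

**Definition 1.** A *program* of width $r$ consists of a bound $M\ge1$ and closed rational polyhedra $\mathcal C_1,\dots,\mathcal C_\tau$. It has $r$ registers, initially $z_0=0$. In step $t$, the disturbance $w_{t-1}$ is drawn and the controller then chooses $z_t\in[-M,M]^r$. The run is *accepted* if $(z_{t-1},w_{t-1},z_t)\in\mathcal C_t$ for all $t$.

When we describe a step, registers that are not mentioned are kept unchanged by equality constraints.

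**Lemma 1.** From a program of width $r$ and length $\tau$, one can compute in polynomial time a polytope $S$ with the following property. The safe trajectories of $\Sigma_r$ over the horizon $T=\tau+1$ are exactly the accepted runs, with $u_t=z_t/M$.

**Proof.** The constraint of step $t$ is a system of affine inequalities $\ell(x_{t+1})\le0$. Regard $u_0=0$ as the constraint of step $0$. Take a box containing all states reachable by time $T$, and let $M'\ge0$ bound every $\ell$ on this box. Write $\kappa_1,\kappa_2$ for the last two state coordinates. Intersect the box with all inequalities
$$\ell(x)\le M'\big(\kappa_2-2(t+1)\kappa_1+(t+1)^2\big).$$
At time $t'$ the right-hand side equals $M'(t'-t-1)^2$. So the inequality means $\ell\le0$ at time $t+1$ and is vacuous at all other times. ∎

With the target $G=S\cap\{\kappa_1\ge T\}$, the reach-avoid event equals the safety event. Hence every lower bound below also holds for reach-avoid specifications.

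A program obtains a random bit $\beta$ through the constraints
$$0\le\beta\le1,\qquad\beta\le2w(1),\qquad1-\beta\le2(1-w(1)).\tag{2}$$
The choice $\beta=\mathbf 1[w(1)>1/2]$ is always feasible. It is forced when $w(1)\in\{0,1\}$.

### 4.2 A Counter Machine with Open Transitions

Fix the machine of (F1), with states $1,\dots,Q$, initial state $1$ and halting state $Q\ge2$. A *message* is a vector $m=(q,y_1,y_2,f)\in\mathbb R^4$. Here $q$ represents the state, $y_j\approx2^{-a_j}$ represents the counter value $a_j$, and $f$ is a tolerance.

Each transition has a source $\bar q$, a target $\bar q'$ and multipliers $\lambda_1,\lambda_2$. The multiplier is $1/2$ for an increment, $2$ for a decrement and $1$ otherwise. A transition may also have a guard, which we write as $y_j>3/4$ for "counter $j$ is zero" and $y_j<3/4$ for "counter $j$ is positive".

Let $\mathcal E$ be the set of pairs $(m,m')$ such that, for some transition, $m$ satisfies the guard and
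$$|q-\bar q|<\tfrac13,\quad|q'-\bar q'|<\tfrac13,\quad0<f'<f/8,\quad|y_j'-\lambda_jy_j|<f'\ \ (j=1,2).$$
Let $\bar{\mathcal E}\supseteq\mathcal E$ be defined by the corresponding weak inequalities. For the input $a$, define
$$\mathcal I=\{|q-1|<\tfrac13,\ 0<f<2^{-a}/8,\ |y_1-2^{-a}|<f,\ |y_2-1|<f\},\qquad\mathcal H=\{q>Q-\tfrac13\}.$$
Let $\mathcal R$ be the set of messages reachable from $\mathcal I$ by zero or more edges of $\mathcal E$.

**Lemma 2.** The set $\mathcal R$ is open. If the machine does not halt on $a$, then $\mathcal R\cap\mathcal H=\emptyset$. If it halts after $h$ steps, then there is an $\mathcal E$-path $m_0,\dots,m_h$ in $[1,Q]\times(0,1]^3$ with $m_0\in\mathcal I$ and $m_h\in\mathcal H$.

**Proof.** The sets $\mathcal I$ and $\mathcal E$ are open, and projections of open sets are open. Hence $\mathcal R$ is open.

Consider a path from $\mathcal I$. Its tolerances satisfy $f_t<8^{-t-1}2^{-a}$, while the true counters satisfy $a_{j,t}\le a+t$. As long as the path follows the machine, the relative error $|2^{a_{j,t}}y_{j,t}-1|$ grows at step $t$ by at most $2^{a_{j,t}}f_t<4^{-t}/8$. It starts below $1/8$, so it stays below $1/6$. Therefore $y_{j,t}>5/6$ when the counter is zero, and $y_{j,t}<7/12$ otherwise. The next edge must then use the correct transition. By induction, every path follows the machine, which proves the second claim.

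For the last claim, encode the true configurations exactly and take $f_t=16^{-t-1}2^{-a}$. ∎

### 4.3 The Main Result

The idea is to make the controller assign a color to a first message before it sees a second one. A policy then defines a coloring of all messages. Since the disturbances are i.i.d., the adversary can select a pair of messages but cannot select their order. We reward the two orders so that a coloring does well on every pair exactly when it is an inductive invariant that excludes halting.

**Theorem 1.** There are integers $r,T$ and rationals $\alpha_0\in(0,1)$, $\Delta>0$ with the following property. For the system $\Sigma_r$, the horizon $T$ and any fixed rational $\theta>0$, no algorithm can distinguish, given the polytope $S$, between
$$\mathsf{SA}^{\rm fix}\ge\alpha_0\qquad\text{and}\qquad\mathsf{SA}^{\rm fix}\le\alpha_0-\Delta.$$
The same holds if policies are restricted to be Markov. If randomized policies are allowed, then the question whether $\mathsf{SA}^{\rm fix}\ge\alpha_0$ remains undecidable.

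**Proof.** *Construction.* Define two sets of triples $(m,c,m')$, where $c\in\mathbb R$ is the color:
$$\mathcal A_1=\{(m,m')\notin\mathcal E,\ (m',m)\notin\mathcal E\},$$
$$\mathcal A_2=\{c=0,\ m\notin\mathcal I,\ (m,m')\in\bar{\mathcal E}\}\ \cup\ \{c=1,\ m\notin\mathcal H,\ (m',m)\in\bar{\mathcal E}\}.$$
The *score* $\mathrm{sc}(m,c,m')$ is $2$ on $\mathcal A_2$, is $1$ on $\mathcal A_1\setminus\mathcal A_2$, and is $0$ elsewhere.

Since $\mathcal E,\mathcal I,\mathcal H$ are finite unions of open polyhedra, both sets are finite unions of closed polyhedra. List these as $O_1,\dots,O_J$, giving weight $1$ to the pieces of $\mathcal A_1$ and weight $2$ to those of $\mathcal A_2$. The number $J$ does not depend on $a$.

Choose $g$ with $K:=\binom{2g}{g}\ge2J$. Call a string in $\{0,1\}^{2g}$ *balanced* if it has $g$ ones. Assign to each $O_k$ as many balanced strings as its weight, using each string at most once. Put $\vartheta=\min\{\theta,1\}/(4Q)$, and let the message carried by $w$ be $(w(2),\dots,w(5))/\vartheta$. The program is as follows.

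1. In step $1$, the message $m$ of $w_0$ is stored and the controller writes $c$.
2. In step $2$, the message $m'$ of $w_1$ is stored and the controller writes a number $j$.
3. In the next $2g$ steps, bits $\beta=(\beta_1,\dots,\beta_{2g})$ are stored subject to (2).
4. The last step rejects if $\beta$ is an unassigned balanced string. If $\beta$ is assigned to $O_k$, it requires $j=k$ and $(m,c,m')\in O_k$. An unbalanced string imposes no requirement.

The last step is polyhedral. For each balanced string $\sigma$, relax its inequalities by a large multiple of $\sum_{\sigma_i=0}\beta_i+\sum_{\sigma_i=1}(1-\beta_i)$, and write rejection as $1\le0$. The width and length do not depend on $a$ or $\theta$. Lemma 1 gives the polytope $S$.

Suppose that the bits are i.i.d. with mean $\rho$. Each balanced string then has probability $(\rho(1-\rho))^g$. At most $\mathrm{sc}(m,c,m')$ balanced strings lead to acceptance, and the best $j$ attains this number. With the best $j$, the failure probability is therefore
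$$(\rho(1-\rho))^g\,\big(K-\mathbb E\,\mathrm{sc}(m,c,m')\big).\tag{3}$$
Set $\alpha_0=1-4^{-g}(K-1)$ and $\Delta=4^{-g}/8$.

*The machine does not halt.* Let the controller use $c(m)=\mathbf 1_{\mathcal R}(m)$, choose the smallest best $j$, and round the bits. This is a Borel Markov policy. We claim that for all $m,m'$,
$$\mathrm{sc}(m,c(m),m')+\mathrm{sc}(m',c(m'),m)\ge2.\tag{4}$$
If there is no edge in either direction, both terms are at least $1$. Otherwise we may assume $(m,m')\in\mathcal E$. If $m\notin\mathcal R$, then $c(m)=0$ and $m\notin\mathcal I$, so the first term is $2$. If $m\in\mathcal R$, then $m'\in\mathcal R$. Hence $c(m')=1$ and $m'\notin\mathcal H$ by Lemma 2, so the second term is $2$.

Under any time-invariant distribution, $m$ and $m'$ are i.i.d., so (4) gives $\mathbb E\,\mathrm{sc}\ge1$. Since $\rho(1-\rho)\le1/4$, expression (3) is at most $1-\alpha_0$. Thus $\mathsf{SA}^{\rm fix}\ge\alpha_0$.

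*The machine halts.* Take the path of Lemma 2. For $0\le i<h$, let
$$\mu_i=\tfrac12\delta_{e_1}+\tfrac14\delta_{(0,\vartheta m_i)}+\tfrac14\delta_{(0,\vartheta m_{i+1})}.$$
This distribution is obtained from $\nu$ by moving mass over a distance at most $\vartheta(Q+3)\le\theta$. So $\mu_i\in\mathbb D$, and under $\mu_i$ the bits are forced and fair.

Fix any policy, and let $c_i$ be the color it writes when $w_0=(0,\vartheta m_i)$. Put
$$\chi_i=\mathbf 1[c_i=0,\ i\ne0],\qquad\psi_i=\mathbf 1[c_i=1,\ i\ne h].$$
A pair containing the zero message is not in $\bar{\mathcal E}$, and neither is a pair of equal messages from the path. Such pairs have score at most $1$.

The two remaining ordered pairs each have probability $1/16$. They lie outside $\mathcal A_1$, and $(m_{i+1},m_i)\notin\bar{\mathcal E}$ because the tolerance decreases along the path. Their scores are thus at most $2\chi_i$ and $2\psi_{i+1}$. Hence, under $\mu_i$,
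$$\mathbb E\,\mathrm{sc}\le\tfrac78+\tfrac18(\chi_i+\psi_{i+1}).$$
On the other hand,
$$\sum_{i=0}^{h-1}(\chi_i+\psi_{i+1})=\sum_{i=1}^{h-1}(\chi_i+\psi_i)\le h-1.\tag{5}$$
So $\chi_i+\psi_{i+1}=0$ for some $i$. By (3), the safe probability under this $\mu_i$ is at most $\alpha_0-\Delta$.

For a randomized policy, take expectations in (5). Some $i$ satisfies $\mathbb E(\chi_i+\psi_{i+1})\le1-1/h$, so the value is at most $\alpha_0-\Delta/h<\alpha_0$. All claims now follow from (F1). ∎

**Remark 1.** Increasing $g$ makes $\alpha_0$ arbitrarily close to $1$, at the price of a smaller $\Delta$. Also, non-halting is not recursively enumerable. Hence no sound, algorithmically checkable class of finite certificates can prove $\mathsf{SA}^{\rm fix}>\alpha_0-\Delta$ for all instances with $\mathsf{SA}^{\rm fix}\ge\alpha_0$.

## 5 Complexity of Stochastic Control Synthesis

We now view the controller as a prover and the safe set as a verifier. One real input will hold an exponentially long proof. The obstacle is convexity. If two controllers each succeed with probability $1-\varepsilon$, then averaging their inputs along each disturbance sequence succeeds with probability at least $1-2\varepsilon$. So we cannot force the controller to use a single proof. We will instead force it to use a combination of boundedly many proofs.

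### 5.1 Protocols

**Definition 2.** A *protocol* acts on $r$ bounded real registers and on a bit string $\omega$, initially empty. It is a sequence of instructions of four kinds.

- A *step* is as in Definition 1. In particular, the controller may write values into registers.
- A *toss* appends $\mathbf 1[w(1)>1/2]$ to $\omega$, for a fresh disturbance $w$.
- A *check* requires an affine inequality in the registers. Its integer coefficients are computed from $\omega$ by a given Boolean circuit.
- A *declaration* requires a given register to lie in $\{0,1\}$ and appends it to $\omega$.

A run is accepted if all requirements hold. A protocol is *convex* if it has no declarations.

An adversary is *fair* if $w(1)$ is uniform on $\{0,1\}$ under every distribution it uses. All upper bounds on acceptance below are against fair adversaries. They hold for every controller, conditionally on the past. Lower bounds on acceptance concern a specified *honest* controller and hold against all adversaries. Honest register values will always be bounded by a number with polynomially many digits, which we take as the register bound.

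Moving mass from $0$ into $\{w(1)>1/2\}$ costs at least $1/2$ per unit, and $\mathcal W_1\le\mathcal W_p$. Thus, for $\theta\le1/16$ and any adversary,
$$\Pr(\text{a toss equals }1\mid\text{past})\le\tfrac12+2\theta\le\tfrac58.\tag{6}$$

**Lemma 3.** A convex protocol with $r$ registers can be translated in polynomial time into a program of width $r+O(1)$ with two properties. Every controller for the protocol can be implemented in the program with the same outcome. Against a fair adversary, every accepted run of the program is an accepted run of the protocol. The same holds for general protocols if the program may also require specified registers to lie in $\{0,1\}$ at specified steps.

**Proof.** See the Appendix. ∎

The next lemma lets a protocol use exponentially many binary digits.

**Lemma 4.** Let $0\le N<2^b$ be an integer computed from $\omega$, and let $s\ge1$. There is a convex protocol of size polynomial in $b$ and $s$, with $O(1)$ extra registers, that tests whether two registers satisfy $y=2^{-N}x$. If the equation is true, the honest controller is always accepted. If it is false, the acceptance probability is at most $b2^{-s}$.

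**Proof.** Work on copies of $x$ and $y$. Write $N=2h+e$ with $e\in\{0,1\}$. The controller writes $v$, honestly $v=2^{-h}x$. Then toss $\rho\in\mathbb G_s$ and replace $(x,y,N)$ by
$$(x',y',h),\qquad x'=(1-\rho)x+\rho v,\quad y'=(1-\rho)v+\rho2^ey.$$
After $b$ rounds the exponent is zero, and we check $y=x$. In each round,
$$y'-2^{-h}x'=(1-\rho)(v-2^{-h}x)+\rho(2^ey-2^{-h}v).$$
For a true equation and an honest controller, both brackets vanish. For a false equation they cannot both vanish, so at most one $\rho$ makes the new equation true. ∎

We call this the *scaling test*. With $s$ polynomially large, the total error of polynomially many scaling tests is below any prescribed constant.

### 5.2 A Convex Test for Sparsity

Fix integers $k\ge1$ and $D\ge2k$. A *functional in $d$ variables* is a linear functional on the polynomials of degree at most $D$ in $d$ variables. A protocol stores it through its values on the monomials.

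**Definition 3.** Let $\Lambda$ be a subring of $\mathbb R$. A functional is *$(k,\Lambda)$-sparse* if it is a real linear combination of at most $k$ evaluations $\delta_z$ with $z\in\Lambda^d$.

By polynomial interpolation, evaluations at up to $D+1$ distinct points are linearly independent. Hence a representation with at most $D/2$ distinct points and nonzero weights is unique.

For a functional $L$ in four variables and $\xi,\eta\in\mathbb R^4$, define its *projection*, a functional in two variables, by
$$L_{\xi,\eta}(\varphi)=L\big(\varphi(\xi\cdot y,\ \eta\cdot y)\big).$$
A *random projection with $s$ bits* takes $\xi$ and $\eta$ independently and uniformly from $(\tfrac14\mathbb G_s)^4$.

**Lemma 5.** Suppose that $\Lambda$ contains $1/j$ for all integers $1\le j\le2^s$. If $L$ is not $(k,\Lambda)$-sparse, then its random projection with $s$ bits is $(k,\Lambda)$-sparse with probability at most $(k(k+1)+D)2^{-s}$.

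**Proof.** See the Appendix. ∎

**Proposition 1.** Fix $k$, $D\ge2k$, an integer $g\ge1$ and $\delta\in(0,1)$. Put
$$s_0=\max\big\{16,\ \lceil\log_2(2(k(k+1)+D)/\delta)\rceil\big\}.$$
For each $N\ge2$ there is a convex protocol, of size polynomial in $\log N$ and with $\mathrm{poly}(D/\delta)$ registers, that tests a functional $L$ in two variables as follows.

1. If $L=0$, the honest controller is always accepted. If $L=\delta_z$ with $z\in\mathbb G_N^2$ and $\theta\le1/16$, it is rejected with probability at most $(5/8)^g$.
2. Let $\Lambda$ be any subring containing $1/j$ for all integers $1\le j\le2^{s_0+1}\sqrt N$. If $L$ is not $(k,\Lambda)$-sparse, the acceptance probability is at most $(1-2^{-g})^{k+1}+\delta$.

**Proof.** Let $N_0=8s_0$. While $N>N_0$, perform the following round with $h=\lceil N/2\rceil$ and $s=s_0+\lceil\frac12\log_2N\rceil$.

The controller writes a functional $L'$ in four variables. For each monomial $\varphi$, we verify
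$$L(\varphi)=L'\big(\varphi(y_1+2^{-h}y_3,\ y_2+2^{-h}y_4)\big).\tag{7}$$
The right-hand side is a polynomial in $2^{-h}$ whose coefficients are fixed linear combinations of registers. It is evaluated by Horner's rule with scaling tests. We then replace $L$ by a random projection of $L'$ with $s$ bits, and $N$ by $h+s+2$. Since $N>8s_0\ge128$, the new value is at most $3N/4$. So there are $O(\log N)$ rounds.

When $N\le N_0$, the controller writes weights $\lambda_z$ for $z\in\mathbb G_{N_0}^2$, and we check $L=\sum_z\lambda_z\delta_z$. Then, for each $z$, we toss $g$ bits and require $\lambda_z=0$ if they all equal $1$. The number of registers is $O(D^4)+2^{2N_0}$, which is polynomial in $D/\delta$.

*Part 1.* If $L=0$, the controller writes zeros throughout. If $L=\delta_z$ with $z\in\mathbb G_N^2$, then splitting the digits of $z$ gives $y\in\mathbb G_h^4$ such that $L'=\delta_y$ satisfies (7). Every projection is then an evaluation at a point of $\mathbb G_{h+s+2}^2$. At the end only one weight is nonzero, and (6) gives the bound.

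*Part 2.* Let the scaling tests have total error at most $\delta/2$. Since $1/2\in\Lambda$, equation (7) shows that $L$ is sparse whenever $L'$ is. By Lemma 5, a round in which (7) holds turns a non-sparse $L$ into a sparse one with probability at most $(\delta/2)N^{-1/2}$. Over all rounds,
$$\sum N^{-1/2}\le\frac{128^{-1/2}}{1-\sqrt{3/4}}<1.$$
So, outside an event of probability $\delta$, either the run is rejected or the final $L$ is not sparse. In the latter case at least $k+1$ weights are nonzero, because $\mathbb G_{N_0}\subset\Lambda$. They all survive with probability at most $(1-2^{-g})^{k+1}$. ∎

### 5.3 NEXP-Completeness

**Theorem 2.** For each rational $\varepsilon\in(0,1/2)$ there is $r\le\mathrm{poly}(1/\varepsilon)$ such that, for the system $\Sigma_r$ and any $\theta\in[0,1/16]$, it is NEXP-hard to distinguish, given $(S,T)$, between
$$\mathsf{SA}^{\rm dyn}\ge1-\varepsilon\qquad\text{and}\qquad\mathsf{SA}^{\nu}\le\varepsilon.$$
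Conversely, Problem 1 for $\mathsf{SA}^\nu$ belongs to NEXP for arbitrary instances.

**Proof.** *Upper bound.* The scenario tree of $\nu$ has exponential size. Guess a set of leaves of total probability at least $\alpha$. Whether some inputs on the tree keep all these scenarios safe is a linear feasibility problem of exponential size.

*Parameters.* Fix an NEXP-complete language. By (F2) and repetition, it has a verifier with soundness error $\varepsilon/4$ that reads $q=O(\log(1/\varepsilon))$ distinct positions. Number the positions by the integers $i\in[2^b,2^{b+1})$, where $b$ is polynomial in the input length. Choose
$$g=\lceil\log_{8/5}(1/\varepsilon)\rceil,\quad k=\lceil2^g\ln(4/\varepsilon)\rceil,\quad D=2^{q+1}k,\quad\delta=\varepsilon/4.$$
The two bounds in Proposition 1 are then at most $\varepsilon$ and $\varepsilon/2$. Put $X=2^{3b}$ and $N=16X$. By increasing $b$, we may assume $X>2^{s_0+1}\sqrt N$.

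*Primes.* Position $i$ owns the primes in $[i^3,(i+1)^3)\subseteq[X,8X)$. A *seed* $\sigma$ is a list of random integers $\sigma_1,\sigma_2,\dots$ in $[0,2^{2b+4})$. Let $\mathfrak p_\sigma(i)$ be the first number $i^3+\sigma_j$ that is a prime owned by $i$. By (F5), each trial succeeds with probability $\Omega(1/b)$. With a seed of polynomial length, $\mathfrak p_\sigma(i)$ is therefore undefined with probability at most $\varepsilon/(4q)$.

For an integer $P$, let $\Lambda_P$ be the ring of rationals whose denominators are coprime to $P$. If $P$ is a product of primes that are at least $X$, then $\Lambda_P$ satisfies the hypothesis of Proposition 1(2).

*Protocol.*

1. The controller writes a functional $L_*$ in two variables. We check $L_*(1)=1$.
2. We toss a seed $\sigma$ and the random bits of the verifier. Circuits compute the queried positions $i_1,\dots,i_q$, the primes $\mathfrak p_j=\mathfrak p_\sigma(i_j)$ and their product $P$. For each $\mathbf a\in\{0,1\}^q$, they compute the integer $n_{\mathbf a}\in[0,P)$ with $n_{\mathbf a}\equiv-\mathbf a_j\pmod{\mathfrak p_j}$ for all $j$.
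3. The controller writes a functional $L_{\mathbf a}$ for each $\mathbf a$. We check that $L_{\mathbf a}=0$ whenever the verifier would reject the answers $\mathbf a$, and that
$$L_*(\varphi)=\sum_{\mathbf a}L_{\mathbf a}\big(\varphi(Pz_1-n_{\mathbf a},\ z_2)\big)\tag{8}$$
for all monomials $\varphi$. If some prime is undefined, these checks are vacuous.
4. We apply Proposition 1 to each $L_{\mathbf a}$.

This is a convex protocol of polynomial size with $\mathrm{poly}(1/\varepsilon)$ registers. Lemmas 3 and 1 turn it into a pair $(S,T)$.

*Completeness.* Let $(\zeta_i)$ be a proof that is always accepted. The product of all owned primes is less than $4^{8X}=2^N$. By the Chinese remainder theorem, there is $u\in\mathbb G_N$ such that
$$2^Nu\equiv2^N\zeta_i\pmod{\mathfrak p}\quad\text{for every prime }\mathfrak p\text{ owned by }i.$$
The controller writes $L_*=\delta_{(u,0)}$. Let $\mathbf a$ be the true answers. Then $P$ divides $2^N(u+n_{\mathbf a})$, so $z=(u+n_{\mathbf a})/P$ belongs to $\mathbb G_N$. The controller writes $L_{\mathbf a}=\delta_{(z,0)}$ and sets the other functionals to zero. If some prime is undefined, it sets all of them to zero.

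Only one sparsity test can reject, and it does so with probability at most $\varepsilon$ against every adversary. Hence $\mathsf{SA}^{\rm dyn}\ge1-\varepsilon$.

*Soundness.* Let the input be a nonmember, and let the disturbances have distribution $\nu$. Condition on the history up to item 1, so that $L_*$ is fixed. Some prime is undefined with probability at most $\varepsilon/4$. If some $L_{\mathbf a}$ is not $(k,\Lambda_P)$-sparse, then item 4 accepts with probability at most $\varepsilon/2$.

It remains to bound the probability of the event $\mathcal F$ that all primes are defined, item 3 accepts, and every $L_{\mathbf a}$ is sparse. On $\mathcal F$, equation (8) represents $L_*$ by at most $2^qk=D/2$ evaluations. After merging equal points and deleting zero weights, this representation is unique. It is nonempty because $L_*(1)=1$. Let $u_*$ be the smallest first coordinate of its points. This number depends only on $L_*$, and not on the tosses in item 2. If $L_*$ has no such representation, then $\mathcal F$ is empty.

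For each seed, define a proof $\zeta^\sigma$ by setting $\zeta_i^\sigma=1$ exactly when $\mathfrak p=\mathfrak p_\sigma(i)$ is defined and $u_*\in1+\mathfrak p\Lambda_{\mathfrak p}$. On $\mathcal F$, we have $u_*\in-n_{\mathbf a}+P\Lambda_P$ for some accepted answer vector $\mathbf a$. Hence
$$u_*\in\mathbf a_j+\mathfrak p_j\Lambda_{\mathfrak p_j}\qquad(j=1,\dots,q).$$
Since $1\notin\mathfrak p_j\Lambda_{\mathfrak p_j}$, this gives $\zeta^\sigma_{i_j}=\mathbf a_j$ for all $j$. So the verifier accepts $\zeta^\sigma$. This proof is independent of the verifier's random bits, and therefore $\Pr(\mathcal F)\le\varepsilon/4$. Adding the three bounds gives $\mathsf{SA}^\nu\le\varepsilon$. ∎

### 5.4 Consequences for Safety Certificates

A *certificate system* is an algorithm that reads an instance and a string, in time polynomial in their total length. It is *sound at level $\varepsilon$* if it accepts a string only when $\mathsf{SA}^\nu>\varepsilon$. This covers every efficiently checkable way of proving $\mathsf{SA}^{\rm dyn}>\varepsilon$, such as rational barrier certificates written out with their sum-of-squares decompositions.

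**Corollary 1.** Fix $\varepsilon$, $r$ and a rational $\theta$ as in Theorem 2. There is $c>0$ such that the following holds for every certificate system that is sound at level $\varepsilon$. Infinitely many instances $I$ with system $\Sigma_r$ satisfy $\mathsf{SA}^{\rm dyn}\ge1-\varepsilon$ but have no certificate shorter than $2^{|I|^c}$. Likewise, every algorithm separating the two cases of Theorem 2 needs time at least $2^{|I|^c}$ on infinitely many instances.

**Proof.** By the nondeterministic time hierarchy theorem [25, Chapter 3], some language in NEXP is not in $\mathrm{NTIME}(2^n)$. Theorem 2 maps its inputs of length $n\ge2$ to instances of size at most $n^d$, for some $d$. Take $c=1/(2d)$. If either claim failed, then guessing a certificate or running the algorithm would place the language in $\mathrm{NTIME}(2^{O(\sqrt n)})$, a contradiction. ∎

## 6 Complexity of the Distributionally Robust Game

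For every $v\in[0,\theta]$, the translate of $\nu$ by $ve_2$ lies in $\mathbb D$ and keeps $w(1)$ uniform on $\{0,1\}$. So a fair time-varying adversary can *send* any such $v$ as the coordinate $w(2)$. However small the radius is, one such number can carry exponentially many bits.

### 6.1 Removing Declarations

We first show that any number of declarations can be removed at the cost of one constant loss in probability.

**Lemma 6.** Let $\theta\le1/16$. A protocol can be transformed in polynomial time into a convex protocol, with $O(1)$ extra registers, such that the following hold.

1. If some controller is always accepted in the original protocol, then some controller is accepted in the new one with probability at least $3/8$ against every adversary.
2. If a fair adversary limits acceptance to $\alpha$ in the original protocol, then a fair adversary limits it to $\alpha+0.27$ in the new one.

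**Proof.** Apply Lemma 3 to obtain a program with $\tau$ additional conditions of the form $\beta\in\{0,1\}$. Regard its steps as the steps of a new protocol. We use $k=1$, $D=2$ and $\Lambda=\mathbb R$, and maintain a functional $L$ in two variables, initially $\delta_0$.

Replace each condition $\beta\in\{0,1\}$ by the following. The controller writes a functional $L'$ in four variables, and we check
$$L'(\varphi(y_1,y_2))=L(\varphi)\ \text{ for all monomials }\varphi,\qquad L'(y_3)=L'(y_3^2)=\beta.$$
Then we replace $L$ by a random projection of $L'$ with $s$ bits, where $4\tau2^{-s}\le0.01$. At the end, apply Proposition 1 to $L$ with $g=1$, $\delta=0.01$ and $N=(\tau+1)(s+2)$.

If $L=\delta_z$ and $\beta\in\{0,1\}$, the honest controller writes $L'=\delta_{(z,\beta,0)}$. Each projection adds $s+2$ binary digits. So the final $L$ is an evaluation at a point of $\mathbb G_N^2$, and it passes with probability at least $3/8$. This proves part 1.

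For part 2, the adversary follows its original strategy. It uses $\nu$ during the added instructions and after any violation. The checks preserve $L(1)=L'(1)=1$. So if $L'$ is sparse, it is a single evaluation, which implies that $L$ is sparse and that $\beta=\beta^2$. After a violated condition, Lemma 5 shows that $L$ stays non-sparse until the end, except with probability $0.01$. The final test then accepts with probability at most $1/4+0.01$. An accepted run without a violation is an accepted run of the original protocol. ∎

### 6.2 Completeness for Alternating Exponential Time

**Theorem 3.** There is a constant $r$ such that, for the system $\Sigma_r$ and any rational $\theta\in(0,1/16]$, it is AEXP(poly)-hard to distinguish, given $(S,T)$, between
$$\mathsf{SA}^{\rm dyn}\ge3/8\qquad\text{and}\qquad\mathsf{SA}^{\rm dyn}\le1/3.$$
Conversely, Problem 2 for $\mathsf{SA}^{\rm dyn}$ belongs to AEXP(poly) for arbitrary instances.

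**Proof.** The upper bound is proved in the Appendix. For the lower bound, apply (F3) with $2^{-c}\le\theta$, and put $N=2^b$. We build a protocol with declarations and $O(1)$ registers. Every multiplication by a power $2^{-h}$ is verified by a scaling test, with total error at most $0.01$. We need two subroutines.

*A bit chosen by the adversary.* After seeing $v=w(2)$, the controller declares a bit $\beta$ subject to
$$\theta\beta/2\le v\le\theta/2+\beta.$$
Some bit is feasible for every $v\in[0,1]$. The adversary forces $\beta=0$ by sending $0$, and forces $\beta=1$ by sending $\theta$.

*The grid test.* This tests whether $z\in\mathbb G_\ell$, where $0\le\ell\le JN$ is computed from $\omega$. Let $h=\lfloor\ell/2\rfloor$. The controller writes $z',z''$ with $z=z'+2^{-h}z''$. The adversary then chooses whether to continue with the claim $z'\in\mathbb G_h$ or with the claim $z''\in\mathbb G_{\ell-h}$. After $\lceil\log_2(JN)\rceil$ rounds we have $\ell\le1$. We then declare $2z$ and check $2z\le\ell$.

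A true claim can be split into two true claims. Every split of a false claim contains a false claim, which the adversary can select. So a true claim always passes, while a false claim passes against this adversary only if a scaling test errs.

*Main protocol.* Start with $Z=0$. For $i=1,\dots,J$, do the following.

1. If $i$ is odd, the controller writes a number $y$. If $i$ is even, it first sees $v=w(2)$ and must write $y$ with $0\le v-y\le2^{-N}$.
2. Test $y\in\mathbb G_N$, and replace $Z$ by $Z+2^{-(i-1)N}y$.

If the claims are true, the binary digits of $Z$ form an assignment $(Y_1,\dots,Y_J)$. The adversary now chooses $b$ bits, which name a clause of $\Phi$. For each of the three variable positions $\ell$ in this clause, the controller writes $z',z''$ and declares a bit $\beta$ such that
$$Z=z'+2^{-\ell}(\beta+z'').$$
We test $z'\in\mathbb G_{\ell-1}$ and $z''\in\mathbb G_{JN-\ell}$. These conditions can be met exactly when $\beta$ is the $\ell$-th digit of $Z$. Finally, we check that the three bits satisfy the clause.

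Suppose that the quantified formula is true. Every $v\in[0,1]$ admits some $y\in\mathbb G_N$ in item 1. The controller treats its digits as the universal move and answers with a winning existential strategy. It is accepted for every disturbance sequence.

Suppose that the formula is false. The universal player has a winning strategy whose moves begin with $c$ zeros, since those variables do not occur in $\Phi$. To play the move with digits $y^*\in\mathbb G_N$, the adversary sends $v=y^*+2^{-N-1}\le\theta$. The only admissible $y\in\mathbb G_N$ is then $y^*$. The adversary selects a false claim in each grid test whenever there is one, and finally names a falsified clause. This adversary is fair and Borel. The run is accepted only if some scaling test errs, which has probability at most $0.01$.

By Lemma 6, we obtain a convex protocol with value at least $3/8$ in the first case and at most $0.28$ in the second. Lemmas 3 and 1 complete the reduction. ∎

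**Remark 2.** The difficulty is not monotone in the radius. If $\theta\ge\operatorname{diam}W$, then $\mathbb D$ contains all distributions on $W$, and $\mathsf{SA}^{\rm dyn}\in\{0,1\}$ indicates robust feasibility. The backward feasible sets are convex, so it suffices to consider the vertices of $W$, as in [28]. This gives a linear program of exponential size. The safety problem is thus in NEXP at radius zero and in EXP at large radius, but AEXP(poly)-hard at every small positive radius.

## 7 Conclusion

We classified finite-horizon safety synthesis for linear systems with exact polytopic constraints and finitely supported nominal distributions. Stochastic synthesis is NEXP-complete, and approximating the Wasserstein game is AEXP(poly)-complete. Both lower bounds hold in fixed dimension. With a time-invariant distribution, the problem is undecidable at a fixed horizon. Hence every sound, terminating method for that model must be conservative on some instances, as the dynamic game of [1] is.

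Several questions remain open. Theorem 1 does not determine whether the time-invariant value over randomized policies can be approximated. We have not tried to minimize the dimensions. Finally, our constructions rely on unlimited precision, so a safety margin or a smooth disturbance density may lead to a different classification.

## Appendix: Proofs Omitted in Main Body

**Proof of Lemma 3.** Steps are kept as they are, and tosses are implemented by (2). We must store $\omega$ and perform the checks with $O(1)$ registers.

*Storing bits.* We use two registers $(X,Y)$, initially $(0,0)$. To *push* a number $\beta\in[0,1]$, the controller writes $\xi$ and the new pair $(X',Y')$ subject to
$$\max\{0,\,X-\tfrac{1-\beta}3\}\le\xi\le\min\{X,\tfrac\beta3\},\qquad X'=\frac{X+\beta}4,\qquad Y'=\frac{Y+2\xi+\beta}{16}.$$
These constraints are polyhedral and preserve $X\in[0,1/3]$. If $\beta\in\{0,1\}$, they force $\xi=X\beta$. After pushing bits only, the base-4 digits of $X$ are those bits in reverse order, and $Y=X^2$.

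For general $\beta\in[0,1]$, we have
$$X\beta-\xi\le\min\{X\beta,\ (1-\beta)(\tfrac13-X)\}\le\tfrac13\beta(1-\beta).$$
The last inequality follows by averaging the two terms with weights $1-\beta$ and $\beta$. Therefore
$$16\,(Y'-X'^2)\ge Y-X^2+\tfrac13\beta(1-\beta).\tag{9}$$

*Reading bits.* Suppose that $n$ bits are stored. The number $n$ is known at translation time. To read them, the controller pushes $n$ numbers from $[0,1]$ onto a scratch pair that starts at $(0,0)$. The result must equal $(X,Y)$. Since $Y=X^2$, inequality (9) forces every pushed number to be a bit. By uniqueness of base-4 digits, these are the stored bits. Any desired bit is copied to a register during this replay.

*Circuits.* For a NAND gate, read its inputs $\beta_1,\beta_2$. The constraints
$$0\le\beta\le1,\qquad\beta\ge1-\beta_1,\qquad\beta\ge1-\beta_2,\qquad\beta\le2-\beta_1-\beta_2$$
force the correct output, which is then pushed.

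*Checks.* Write each coefficient as a difference of two nonnegative binary numbers. The affine expression becomes a sum of terms $\pm2^j\beta z$, where $\beta$ is a stored bit and $z$ is a register or the constant $1$. For $|z|\le M$, the constraints $|y|\le2M\beta$ and $|y-z|\le2M(1-\beta)$ hold exactly when $y=\beta z$. We add the terms one at a time in an accumulator and test its sign.

The translation has polynomial length, and all register bounds have polynomially many digits. The correct auxiliary values are always feasible. Against a fair adversary, every pushed element of $\omega$ is the correct bit, by (2) or by the Boolean condition of a declaration. All reads, gates and checks in an accepted run are then correct. ∎

**Proof of Lemma 5.** Put $R=2^s$. For $\xi\in\mathbb R^4$, consider the Hankel matrix
$$H(\xi)=\big(L((\xi\cdot y)^{i+j})\big)_{0\le i,j\le k}.$$
Let $\kappa$ be its largest rank over all $\xi\in\mathbb R^4$. Some minor of order $\kappa$ is a nonzero polynomial of degree at most $k(k+1)$. By the Schwartz–Zippel lemma, $H(\xi)$ has rank $\kappa$ except with probability $k(k+1)/R$.

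Fix such a $\xi$. Let $\mathcal Z$ be the set of $\eta\in(\frac14\mathbb G_s)^4$ for which $L_{\xi,\eta}$ is $(k,\Lambda)$-sparse. It suffices to prove that $L$ is sparse whenever $\mathcal Z$ has density greater than $D/R$.

For $\eta\in\mathcal Z$, write
$$L_{\xi,\eta}=\sum_{j=1}^{\kappa'}c_j\,\delta_{(a_j,b_j)},$$
with $\kappa'\le k$, distinct points in $\Lambda^2$ and nonzero weights. Choose a real $t$ such that the numbers $a_j+tb_j$ are distinct. The Vandermonde factorization shows that $H(\xi+t\eta)$ has rank $\kappa'$, so $\kappa'\le\kappa$. On the other hand, the rank $\kappa$ of $H(\xi)$ is at most the number of distinct $a_j$. Hence $\kappa'=\kappa$ and the $a_j$ are distinct.

The functional $\varphi\mapsto L(\varphi(\xi\cdot y))=\sum_jc_j\varphi(a_j)$ does not depend on $\eta$. By uniqueness of sparse representations, we can use the same $a_j$ and $c_j$ for all $\eta\in\mathcal Z$. Let $\ell_j$ be the Lagrange polynomials for the nodes $a_j$, and define points $y^{(j)}\in\mathbb R^4$ by
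$$y^{(j)}_i=L\big(y_i\,\ell_j(\xi\cdot y)\big)/c_j.$$
Applying $L_{\xi,\eta}$ to $z_2\ell_j(z_1)$ gives $b_j=\eta\cdot y^{(j)}$. Thus, for all $\eta\in\mathcal Z$ and $0\le i\le D$,
$$L\big((\eta\cdot y)^i\big)=\sum_jc_j\,(\eta\cdot y^{(j)})^i.$$
Both sides are polynomials in $\eta$ of degree at most $D$. Since $\mathcal Z$ has density greater than $D/R$, they agree for all $\eta$. Powers of linear forms span the polynomials, so $L=\sum_jc_j\delta_{y^{(j)}}$.

Finally, $\mathcal Z$ has density greater than $1/R$. For each coordinate $i$, it therefore contains two points that differ only in that coordinate, by $n/(4R)$ for some integer $0<n<R$. Subtracting the two values of $b_j$ gives $ny^{(j)}_i/(4R)\in\Lambda$. Since $1/n\in\Lambda$, we obtain $y^{(j)}_i\in\Lambda$. Hence $L$ is $(k,\Lambda)$-sparse. ∎

**Proof of the upper bound in Theorem 3.** For $\theta=0$, use Theorem 2. Let $\theta>0$. Each infimum in (1) lies in $[0,1]$, so we may restrict $\lambda$ to $[0,\bar\lambda]$, where $\bar\lambda=\lceil\theta^{-p}\rceil$. We discretize the probabilities and the multiplier, while states, inputs and disturbances remain exact.

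Put $K=2+\theta^p$. Choose a number $\eta=2^{-j}$, with $j\ge1$ polynomially bounded, such that
$$(TK+1)\eta<(\alpha-\alpha')/2.$$
From $i$, from $\lambda\in\eta\mathbb Z\cap[0,\bar\lambda]$ and from polynomially many leading binary digits of $w$, a circuit of polynomial size computes $\hat c(\lambda,i,w)\in\eta\mathbb Z$ with
$$\lambda\|w-\hat w_i\|_p^p\le\hat c(\lambda,i,w)\le\lambda\|w-\hat w_i\|_p^p+2\eta.$$

We define predicates $\Psi_t(x,a)$ for $a\in\eta\mathbb Z$. They are true whenever $a\le0$. For $a>0$, the predicate $\Psi_T(x,a)$ says that $x\in S$ and $a\le1$. For $a>0$ and $t<T$, the predicate $\Psi_t(x,a)$ says that $x\in S$ and that there exist $u\in U$, $\lambda\in\eta\mathbb Z\cap[0,\bar\lambda]$ and $l_i\in\eta\mathbb Z\cap[0,1]$ with
$$\sum_i\nu_il_i-\lambda\theta^p\ge a\qquad\text{and}\qquad\forall i\ \forall w\in W:\ \Psi_{t+1}\big(Ax+Bu+Cw,\ l_i-\hat c(\lambda,i,w)\big).$$
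We claim that
$$v_t(x)\ge a+(T-t)K\eta\ \Longrightarrow\ \Psi_t(x,a)\ \Longrightarrow\ v_t(x)\ge a-2(T-t)\eta.\tag{10}$$
Both implications are clear when $t=T$ or $a\le0$. We proceed by backward induction.

For the second implication, the induction hypothesis shows that the $i$-th infimum in (1) is at least $l_i-2(T-t)\eta$. Summing with the weights $\nu_i$ gives the claim.

For the first, choose $(u,\lambda)$ within $\eta$ of the supremum in (1), and round $\lambda$ up to the grid. This does not decrease the infima, which we call $l_i^*$, and it costs at most $\eta\theta^p$. Round $l_i^*-(T-t-1)K\eta$ down to the grid, and let $l_i$ be the larger of the result and $0$. If $l_i=0$, the required instances of $\Psi_{t+1}$ hold trivially. Otherwise they hold by the induction hypothesis. The total loss is at most $(T-t-1)K\eta+(2+\theta^p)\eta=(T-t)K\eta$. This proves (10).

Choose $a\in\eta\mathbb Z$ within $\eta$ of $(\alpha+\alpha')/2$. By (10), the sentence $\Psi_0(x_0,a)$ separates the two cases of Problem 2.

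All grid quantities have polynomially many bits. Represent them by variables restricted to $\{0,1\}$, and express their arithmetic by Boolean circuits. The leading digits of $w$ are defined by linear inequalities. Multiplication of a real variable by a rational constant is expressed by repeated doubling and addition. Since $\Psi_{t+1}$ occurs only once in $\Psi_t$, the result is a sentence of polynomial size over $(\mathbb R,+,<,0,1)$. By (F4), it can be decided in AEXP(poly). ∎
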